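# False change-points of AIC in piecewise monotone estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly isotonic regression estimates a piecewise monotone parameter sequence in a one-parameter exponential family, and the drops of the fit selected by AIC are read as change-points. In this study, we ask how many of these drops are false. For piecewise smooth signals with positive slope, we prove that their number converges in distribution to the location of the minimum of a random walk with exponential steps. The limit depends on the family and the signal through one explicit constant. For an increasing signal, AIC reports a change-point with probability tending to 0.5456 in every family. The number of false drops is bounded in probability if and only if the penalty per piece exceeds 3/2, and BIC is consistent. The search is over fits with a slowly growing number of drops, a restriction that we remove for AIC in the normal model. We also obtain a test of monotonicity with a chi-square limit.

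## 1 Introduction

Signals that grow steadily and are occasionally reset are common. Examples are ground displacement between earthquakes and the wear of a machine between repairs. Let $X_1,\dots,X_n$ be independent observations from a one-parameter exponential family $p(x\mid\theta_i)=h(x)\exp(\theta_ix-\psi(\theta_i))$, where $\theta_i$ increases except at a few change-points. Such a sequence can be estimated by
$$\hat\theta_\lambda=\operatorname*{argmin}_\theta\ -\sum_{i=1}^n\log p(X_i\mid\theta_i)+\lambda\sum_{i=1}^{n-1}(\theta_i-\theta_{i+1})_+ .\tag{1}$$
For normal means, this is the nearly isotonic regression of Tibshirani et al. (2011). Matsuda and Miyatake (2021) computed the regularization path for general families. They selected $\lambda$ among its knots by minimizing
$$\mathrm{IC}_\omega(\lambda)=R(\lambda)+\omega K_\lambda,\qquad R(\lambda)=-2\sum_{i=1}^n\log p(X_i\mid\hat\theta_{\lambda,i}),\tag{2}$$
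with $\omega=2$ (AIC), where $K_\lambda$ is the number of constant pieces. In their simulations and their application to regression discontinuity design, the places where the selected fit moves against the trend are interpreted as change-points.

However, AIC is designed for prediction, and to our knowledge no theory says how many of the reported change-points are real. Minami (2020) bounded the risk of nearly isotonic regression, and Chatterjee and Ghoshal (2026) gave pointwise representations of the fit. For the closely related fused lasso, there are limit laws for the fitted values (arXiv:2612.47023) and tests conditional on selection by an information criterion (Hyun et al., 2018). Overselection by AIC is well understood for nested regular models, where the correct model is chosen with limiting probability about 0.71 (Shibata, 1976; Woodroofe, 1982). That theory does not cover (1), whose pieces are chosen from the data, are shrunk, and grow in number with $n$.

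In this study, we derive the limit distribution of the number of false change-points selected by (2). The family is fixed as $n\to\infty$, so the individual observations need not be close to normal. For an increasing signal the limit is universal, and the correct answer has probability 0.4544. Each true change-point makes overselection worse. The critical penalty is $\omega=3/2$, compared with $\omega=1$ for nested regular models.

Section 2 gives the limit theorem. Section 3 applies it to consistent selection, testing and sawtooth signals, and Section 4 concludes. The Appendix reviews the regularization path and proves the lemmas.

## 2 Main results

### 2.1 Setting

The family is nondegenerate, has an open natural parameter space, and has variance function $V$. A common weight, such as a number of trials, is absorbed in $\psi$. We assume that
$$\eta_i:=\mathrm E[X_i]=f(i/n)$$
for a fixed function $f$ with change-points $0<\tau_1<\dots<\tau_m<1$, where $m\ge0$. Put $\tau_0=0$ and $\tau_{m+1}=1$. On each $(\tau_{j-1},\tau_j]$, $f$ is the restriction of a $C^2$ function on the closed interval, with positive derivative and values in the range of $\psi'$. At each change-point, $f(\tau_j+)<f(\tau_j)$.

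We write $(s,t]=\{s+1,\dots,t\}$ and $k_j=\lfloor n\tau_j\rfloor$, and call $(k_{j-1},k_j]$ a *segment*. A *piece* is a maximal interval on which $\hat\eta_\lambda=\psi'(\hat\theta_\lambda)$ is constant. A *drop* is a maximal run of two or more consecutive pieces with decreasing values. Thus a staircase at a change-point counts only once. A drop is *false* if it lies inside a segment, and *true* otherwise. Let $D_\lambda$ be the number of drops and $F_\lambda$ the number of false drops.

Define
$$\rho(x)=\frac{\sqrt{f'(x)}}{V(f(x))},\qquad \rho_*=\inf_x\rho(x),\qquad \gamma=\frac1{2\sqrt3}\sum_{j=1}^m\frac{\rho(\tau_j-)+\rho(\tau_j+)}{\rho_*}.\tag{3}$$
For independent standard exponential variables $E_1,E_2,\dots$, put $T_0=0$ and
$$T_k=\sum_{j=1}^k\Big\{\omega-\frac32\Big(1+\frac\gamma j\Big)E_j\Big\},\qquad Z_{\omega,\gamma}=\operatorname*{argmin}_{k\ge0}T_k .\tag{4}$$
For $\omega>3/2$, the minimizer exists and is unique almost surely.

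Below, "whp" means with probability tending to one, and $c,C$ are positive constants that may change from line to line.

### 2.2 Limit distribution

The selection takes place in a narrow range of $\lambda$. For a sufficiently large constant $C_1$, put
$$\ell=\log n,\qquad \lambda_*=\Big(\frac{3n\ell^2}{128\rho_*^2}\Big)^{1/3},\qquad \kappa=\frac{\ell}{2\lambda_*},\qquad \lambda_\pm=\lambda_*(1\pm C_1\ell^{-1/2}).$$
We use four lemmas, which are proved in the Appendix. The first describes the drops and the likelihood in this range.

**Lemma 1.** *There are finitely many independent variables $H_b$ and an absolutely continuous deterministic function $\Lambda$, all depending on $n$, such that the following hold uniformly on $[\lambda_-,\lambda_+]$.*

*(a) We have $\sum_b\mathrm P(H_b>\lambda)\sim\Lambda(\lambda)$, $\max_b\mathrm P(H_b>\lambda)\to0$, and $-\Lambda'\sim\kappa\Lambda$ almost everywhere. Also, $\Lambda(\lambda_-)\ge e^{2\sqrt\ell}$ and $\Lambda(\lambda_+)\le e^{-2\sqrt\ell}$.*

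*(b) Whp, there are exactly $m$ true drops, $F_\lambda=\#\{b:H_b>\lambda\}$, and between knots*
$$R'(\lambda)=\big(\tfrac32+o(1)\big)\,\kappa\,(F_\lambda+\gamma).\tag{5}$$

Define $\lambda_\circ$ by $\Lambda(\lambda_\circ)=1$. By (a), $\kappa|\lambda_\pm-\lambda_\circ|\ge\sqrt\ell$. The criterion counts pieces rather than drops, and the next lemma shows that the two counts move together near $\lambda_\circ$.

**Lemma 2.** *For every fixed $M$, whp $K_\lambda-D_\lambda$ is constant on $[\lambda_\circ-M/\kappa,\lambda_+]$.*

The last two lemmas deal with the rest of the path.

**Lemma 3.** *Let $m\ge1$ and fix $\omega>0$. Then $K_{\lambda_+}=O_P(n^{1/3}\ell)$. For some $\epsilon_0>0$, whp:*

- *the fit has exactly $m$ drops, all true, for $\lambda_+\le\lambda\le\epsilon_0n$;*
- *$R(\epsilon_0n)-R(\lambda_+)\ge cn$;*
- *$\mathrm{IC}_\omega(\lambda)>\mathrm{IC}_\omega(\lambda_\circ)$ for all $\lambda\ge\lambda_+$.*

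**Lemma 4.** *For normal means with known variance and $\omega\ge2$, whp $\mathrm{IC}_\omega(\lambda)>\mathrm{IC}_\omega(\lambda_\circ)$ for all $0\le\lambda\le\lambda_-$.*

These lemmas lead to the main result.

**Theorem 1.** *Let $M_n\to\infty$ with $M_n\le\exp\sqrt{\log n}$, and let $\hat\lambda$ minimize $\mathrm{IC}_\omega$ among the knots with $D_\lambda\le M_n$.*

*(i) If $\omega>3/2$, then $\hat\lambda/\lambda_*\to1$ in probability, the selected fit has exactly $m$ true drops whp, and*
$$F_{\hat\lambda}\ \xrightarrow{d}\ Z_{\omega,\gamma}.$$

*(ii) If $0<\omega\le3/2$, then $F_{\hat\lambda}\to\infty$ in probability.*

*(iii) For normal means with known variance and $\omega\ge2$, (i) also holds when the minimum is taken over all knots.*

*Proof.* From one knot up to the next, $K_\lambda$ and $D_\lambda$ are constant and $R$ is nondecreasing. Hence a knot is not selected if its criterion exceeds that of any $\lambda$ with $D_\lambda\le M_n$.

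By Lemma 1(a), $\Lambda(\lambda_\circ+x/\kappa)\to e^{-x}$. Thus the points $\kappa(H_b-\lambda_\circ)$ converge to a Poisson process with intensity $e^{-x}dx$. For the ordered values $H_{(1)}\ge H_{(2)}\ge\cdots$, the normalized spacings $j\kappa(H_{(j)}-H_{(j+1)})$ therefore converge jointly to $E_j$. Since $F_\lambda=j$ on $[H_{(j+1)},H_{(j)})$, integrating (5) gives, jointly in $j$,
$$R(H_{(j)})-R(H_{(j+1)})\ \xrightarrow{d}\ \tfrac32(1+\gamma/j)E_j .\tag{6}$$

Fix $k$. By Lemma 2, whp the knots in $[H_{(k+1)},\lambda_+]$ are exactly $H_{(1)},\dots,H_{(k+1)}$, and each of them changes $K_\lambda$ by one. Hence, jointly in $k$,
$$\mathrm{IC}_\omega(H_{(k+1)})-\mathrm{IC}_\omega(H_{(1)})\ \xrightarrow{d}\ T_k ,$$
and the fit at $H_{(k+1)}$ has $k$ false drops. If $m=0$, whp there is no knot above $\lambda_+$. If $m\ge1$, whp no such knot is selected, by Lemma 3.

If $\omega\le3/2$, then $\inf_kT_k=-\infty$ almost surely. So, for each $k$, whp none of $H_{(1)},\dots,H_{(k)}$ is selected. This proves (ii).

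Let $\omega>3/2$. It remains to show that $\kappa(\hat\lambda-\lambda_\circ)$ is bounded below in probability. Fix a small $\epsilon$ and a large $r$, and define $\lambda'$ by $\Lambda(\lambda')=r$. The variance of $\#\{b:H_b>\lambda\}$ is at most its mean. Apply Chebyshev's inequality along a geometric grid of values of $\Lambda$, and use monotonicity between grid points. With probability at least $1-C_\epsilon/r-o(1)$, we obtain
$$|F_\lambda/\Lambda(\lambda)-1|\le\epsilon\qquad(\lambda_-\le\lambda\le\lambda').$$

On this event, $D_{\lambda'}\le M_n<D_{\lambda_-}$ for large $n$. The function $K_\lambda-D_\lambda$ is nonincreasing (Appendix A.1), and $\kappa\int_\lambda^{\lambda'}\Lambda\le(1+o(1))\Lambda(\lambda)$. Therefore, by (5),
$$\mathrm{IC}_\omega(\lambda)-\mathrm{IC}_\omega(\lambda')\ge\omega\{(1-\epsilon)\Lambda(\lambda)-(1+\epsilon)r\}-\big(\tfrac32+o(1)\big)\Big(1+\epsilon+\frac\gamma r\Big)\Lambda(\lambda).$$
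For small $\epsilon$ and large $r$, this is positive whenever $\Lambda(\lambda)\ge r^2$. Thus $\Lambda(\hat\lambda)<r^2$, and letting $r\to\infty$ proves (i).

The bound $M_n$ served only to exclude $\lambda<\lambda_-$, so (iii) follows from Lemma 4. ∎

**Remark 1.** The description of overselection by the minimum of a random walk is due to Shibata (1976) and Woodroofe (1982), whose steps are $\omega-\chi^2(1)$. Exponential spacings of knots underlie the covariance test for the lasso (Lockhart et al., 2014). For $m=0$, the last knot is the largest distance between the cumulative sum diagram and its convex minorant, and its order is known from the work of Kiefer and Wolfowitz (1976) and Durot and Tocquet (2003). A factor of about 1.5 per piece also occurs in the variance estimator of Meyer and Woodroofe (2000) for isotonic regression.

**Remark 2.** We do not claim (iii) for other families. For Bernoulli data with success probabilities near $1/2$, the AIC at $\lambda=0$ is about $n$, whereas minus twice the log-likelihood of the true parameter is about $2n\log2$.

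### 2.3 Properties of the limit

For an increasing signal, $\gamma=0$ and the limit has a closed form.

**Proposition 1.** *Let $a=2\omega/3>1$, and let $\pi_0$ be the positive root of $\pi_0=1-e^{-a\pi_0}$. Then $\mathrm P(Z_{\omega,0}=0)=\pi_0$ and*
$$\mathrm P(Z_{\omega,0}=k)=\pi_0\,e^{-ak}\sum_{i=0}^{k-1}\Big(1-\frac ik\Big)\frac{(ak)^i}{i!}\qquad(k\ge1).$$
*Moreover, $Z_{\omega,\gamma}$ is nondecreasing in $\gamma$, and $Z_{\omega,\gamma}/\gamma\to3/(2\omega-3)$ in probability as $\gamma\to\infty$.*

*Proof.* Let $\gamma=0$, and let $N(\cdot)$ be a unit-rate Poisson process. Splitting the walk at $k$ and reversing its first $k$ steps gives
$$\mathrm P(Z_{\omega,0}=k)=\mathrm P(N(aj)<j,\ 1\le j\le k)\ \mathrm P(N(aj)\ge j,\ j\ge1).$$
By the ballot theorem (Takács, 1967), the first factor is $\mathrm E(1-N(ak)/k)_+$ for $k\ge1$. The second is the survival probability $\pi_0$ of a branching process with Poisson($a$) offspring.

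Increasing $\gamma$ adds a decreasing sequence to $T_k$, which gives the monotonicity.

Finally, put $k_\pm=(1\pm\epsilon)\gamma/(a-1)$. The steps with $j\le k_-$ are bounded above by i.i.d. variables with negative mean. Those with $j\ge k_+$ are bounded below by i.i.d. variables with positive mean. Neither law depends on $\gamma$. The strong law of large numbers, applied backward from $k_-$ and forward from $k_+$, gives $k_--O_P(1)\le Z_{\omega,\gamma}\le k_++O_P(1)$. ∎

**Corollary 1.** *If $m=0$, then AIC selects 0, 1, 2 and 3 drops with limiting probabilities 0.454, 0.120, 0.074 and 0.053 (to three decimals), for every family and every $f$. For any $m$, the limiting probability that AIC selects exactly $m$ drops is less than 0.455.*

The false drops are shallow. The two sides of each approach each other at speed $O(n^{-2/3}\ell^{-1/3})$ and meet after an increase of $O_P(1/\kappa)$ in $\lambda$ (Appendix B). Their heights are therefore $O_P(n^{-1/3}\ell^{-2/3})$.

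## 3 Applications

### 3.1 Consistent selection

**Corollary 2.** *Let $0<\omega_n=o(n^{2/3}/\log n)$, and select $\hat\lambda$ as in Theorem 1 with $\omega=\omega_n$. The selected fit has exactly $m$ drops, all true, whp if and only if $\omega_n\to\infty$. In particular, BIC ($\omega_n=\log n$) is consistent. For normal means, the bound $M_n$ can be omitted.*

*Proof.* A larger penalty selects a larger or equal knot, and hence no more drops. For fixed $\omega>3/2$, the probability $\mathrm P(Z_{\omega,\gamma}>0)$ is positive, so Theorem 1 gives necessity.

This probability tends to zero as $\omega\to\infty$. Thus $\omega_n\to\infty$ implies that whp $\hat\lambda\ge\lambda_-$ and $D_{\hat\lambda}\le m$. If $m\ge1$, then $\omega_nK_{\lambda_+}=o_P(n)$, so Lemma 3 gives $\hat\lambda\le\epsilon_0n$ whp. All $m$ true drops are then present by Lemmas 1 and 3. ∎

### 3.2 Test of monotonicity

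By Proposition 1, the penalty
$$\omega=\frac{3\log(1/\alpha)}{2(1-\alpha)}$$
reports a change-point in an increasing signal with limiting probability $\alpha$. For $\alpha=0.05$, it equals $4.73$.

The path also provides a chi-square test that needs no bandwidth and no estimate of $f'$.

**Corollary 3.** *Let $\lambda^{(k)}=\min\{\lambda:D_\lambda\le k\}$ and fix $k\ge1$. If $m=0$, then*
$$\tfrac43\{R(\lambda^{(0)})-R(\lambda^{(k)})\}\ \xrightarrow{d}\ \chi^2(2k).$$
*If $1\le m\le k$, this statistic exceeds $cn$ whp.*

*Proof.* For $m=0$, whp $\lambda^{(j)}=H_{(j+1)}$ for $j\le k$, and we sum (6). For $1\le m\le k$, whp $\lambda^{(k)}\le\lambda_+$ and $\lambda^{(0)}>\epsilon_0n$, and Lemma 3 applies. ∎

### 3.3 Sawtooth signals

For normal means and a sawtooth with equal slopes, $\gamma=m/\sqrt3$. By Proposition 1, when there are many teeth, the limit law for AIC has about $\sqrt3$ false drops per true one.

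The simulations of Matsuda and Miyatake (2021) use two teeth. For their binomial signal, whose success probability rises from 0.2 to 0.8, we get $\gamma=25/(16\sqrt3)\approx0.90$. For their chi-square signal, whose scale rises from 1 to 10, we get $\gamma=101/(2\sqrt3)\approx29.2$. As the latter design is refined, the probability that AIC selects exactly one drop tends to a limit of at most $\mathrm P(T_1>0)<0.044$. These values do not depend on the number of trials or the degrees of freedom.

## 4 Conclusion

We found the limit law of the number of false change-points that AIC selects along the nearly isotonic path. It identifies the critical penalty $3/2$, characterizes the consistent penalties, and calibrates a test of monotonicity.

The error terms in our proofs decay slowly, since the effective large parameter is $\log n$. We have not examined finite-sample accuracy. Signals with flat parts and unequal weights are not covered. It also remains open whether Theorem 1(iii) holds for $3/2<\omega<2$.

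## References

Abramson, J. and J. Pitman (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20, 651–682.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.

Chatterjee, S. and D. Ghoshal (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

Durot, C. and A.-S. Tocquet (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* 39, 217–240.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Hyun, S., M. G'Sell, and R. J. Tibshirani (2018). Exact post-selection inference for the generalized lasso path. *Electron. J. Stat.* 12, 1053–1097.

Kiefer, J. and J. Wolfowitz (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34, 73–85.

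*Limit distribution theory for univariate total variation denoising* (2027). arXiv:2612.47023.

Lockhart, R., J. Taylor, R. J. Tibshirani, and R. Tibshirani (2014). A significance test for the lasso. *Ann. Statist.* 42, 413–468.

Matsuda, T. and Y. Miyatake (2021). Piecewise monotone estimation in one-parameter exponential family. arXiv:2108.13010.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 1083–1104.

Minami, K. (2020). Estimating piecewise monotone signals. *Electron. J. Stat.* 14, 1508–1576.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145, 51–73.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3, 4–49.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* 63, 117–126.

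Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

Tibshirani, R. J., H. Hoefling, and R. Tibshirani (2011). Nearly-isotonic regression. *Technometrics* 53, 54–61.

Woodroofe, M. (1982). On model selection and the arc sine laws. *Ann. Statist.* 10, 1182–1194.

## A Background

### A.1 The regularization path

By Lemma 1 and Theorem 1 of Matsuda and Miyatake (2021), $\hat\eta_\lambda$ equals the least squares nearly isotonic fit of $X$. It is continuous in $\lambda$, and pieces only merge as $\lambda$ increases. If a fitted mean lies on the boundary of the range of $\psi'$, its likelihood is read as a limit.

Put $S_k=\sum_{i\le k}X_i$ and $r_k=S_k-\sum_{i\le k}\hat\eta_{\lambda,i}$. A jump "at $k$" lies between the indices $k$ and $k+1$. The optimality conditions are
$$0\le r_k\le\lambda,\qquad r_k=0\text{ at }k=0,\ k=n\text{ and upward jumps},\qquad r_k=\lambda\text{ at downward jumps}.\tag{7}$$

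Call the first piece of a drop its *top* and the last its *bottom*. All other pieces are *ordinary*. An ordinary piece is *descending* if it lies inside a drop and *ascending* otherwise. By (7), the value $y_A$ of a piece $A$ is $\bar X_A-\lambda/|A|$ for a top, $\bar X_A+\lambda/|A|$ for a bottom, and $\bar X_A$ for an ordinary piece. Here bars denote averages. Between knots, it follows that
$$R'(\lambda)=\sum_{A\text{ top or bottom}}\frac{2\lambda}{|A|\,V(y_A)} .\tag{8}$$

An ordinary piece stays fixed until it is *absorbed* by a top or a bottom. Jumps keep their direction until they vanish. Deleting one jump lowers $K_\lambda$ by one and $D_\lambda$ by zero or one. Hence $D_\lambda$ and $K_\lambda-D_\lambda$ are nonincreasing. We often argue only for tops, since reversing both order and sign gives the argument for bottoms.

For a triple $s<t<u$, we always write $p=t-s$ and $q=u-t$, and put
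$$G(s,t,u)=S_t-\frac{qS_s+pS_u}{p+q}=\frac{pq}{p+q}\big(\bar X_{(s,t]}-\bar X_{(t,u]}\big).$$
The triple is said to lie in a set if $(s,u]$ does. Splitting $S$ into the cumulative fit and $r$, we obtain three facts from (7).

- **(G1)** The downward jumps inside $(s,u]$ have total size at least $(G-\lambda)(1/p+1/q)$.
- **(G2)** If $\hat\eta_\lambda$ is nonincreasing on $(s,u]$, then $G\ge-\lambda$. If also $r_s=r_u=0$ and $r_t=\lambda$, then $G\ge\lambda$.
- **(G3)** If $(s,u]$ is a drop with a downward jump at $t$, then $G>\lambda$.

### A.2 Strong approximation

Put $L=n^{2/3}\ell^{1/3}$. We use the relations
$$\lambda_*\asymp\sqrt{L\ell}\asymp L^2/n,\qquad \kappa\asymp L/n\asymp\lambda_*/L\asymp\sqrt{\ell/L}.$$

Let $W_k=S_k-\mathrm ES_k$, and call its increments over intervals *noise sums*. The summands have variances bounded away from zero and a uniformly bounded exponential moment. Under these conditions, Sakhanenko (1984) provides partial sums $\tilde W_k$ of independent centered normal variables with the same variances such that $\mathrm E\exp(c\max_k|W_k-\tilde W_k|)\le Cn$. For a suitable $C$, the event
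$$\mathcal E=\Big\{|W_k-\tilde W_k|\le C\ell,\ \ |\tilde W_k-\tilde W_j|\le C\sqrt{(k-j)\ell}\ \text{ for all }j<k\Big\}$$
therefore fails with probability at most $n^{-10-\sup\rho/\rho_*}$. A tilde means that $W$ is replaced by $\tilde W$. In the normal model we take $\tilde W=W$. All statements below are for large $n$.

### A.3 Lengths of the pieces

**Lemma 5.** *On $\mathcal E$, the following hold.*

*(a) Any interval on which $\hat\eta_\lambda$ is nonincreasing has length at most $C\sqrt{n\max(\lambda,\lambda_*)}$.*

*(b) For $\ell^2\le\lambda\le n$, every top and bottom has length at least $c\min(\lambda^2/\ell,\sqrt{n\lambda})$.*

*Proof.* (a) Take a triple with $p=q$ lying in the interval and in one segment. By (G2), $-\lambda\le G\le-cp^2/n+C\sqrt{p\ell}+C\ell$. This bounds $p$, and there are only $m+1$ segments.

(b) Let $(s,t]$ be a top with value $y$. Suppose that $(s-d,s]$ lies in a segment and that its noise sums are bounded by $\Omega\le\lambda$. Then
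$$y\ge\eta_{s-d+1}-\Omega/d .\tag{9}$$
Indeed, let $k\ge s-d$ be minimal with $\hat\eta_\lambda\le y$ on $(k,s]$. Then $k<s$ and $(s-k)y\ge S_s-S_k+r_k$. Either $k=s-d$ or $r_k=\lambda$, and both cases give (9).

Now let $d=\lfloor c\min(\lambda^2/\ell,\sqrt{n\lambda})\rfloor$. For small $c$, noise sums over at most $d$ indices are bounded by $\lambda/8$. Also, $\eta$ rises by at most $\lambda/(8d)$ over $2d$ indices, and every segment is longer than $3d$. Suppose that $t-s\le d$. Then
$$y\le\max_{(s,t]}\eta-7\lambda/(8d).$$

If $s<k_j<t+d$ for some $1\le j\le m$, this contradicts (9). Otherwise, let $k\le\min(t+d,n)$ be maximal with $\hat\eta_\lambda\le y$ on $(t,k]$. Then $k>t$ and $(k-t)y\ge S_k-S_t+\lambda-r_k$. Either $k=t+d$ or $r_k=0$. Hence $y\ge\eta_t-\lambda/(8d)$, which is again a contradiction. ∎

## B Proof of Lemma 1

### B.1 Discretization

We use a grid in the manner of Pickands (1969). On $\mathcal E$, a triple in a segment satisfies
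$$G,\tilde G\le-cpq/n+C\sqrt{\ell\min(p,q)}+C\ell .$$
Thus $p,q\asymp L$ whenever $G$ or $\tilde G$ is at least $0.9\lambda_*$.

Put $v_t=V(\eta_t)$ and $\beta_t=f'(t/n)/n$. For $p,q\asymp L$,
$$\mathrm EG=-\beta_tpq/2+O(\ell),\qquad \operatorname{Var}G=(1+O(L/n))\,v_t\,pq/(p+q).$$
Minimizing first at fixed $pq$ gives
$$\frac{(\lambda+\beta_tpq/2)^2(p+q)}{2v_tpq}\ \ge\ I_t(\lambda):=\frac\ell3\,\frac{\rho(t/n)}{\rho_*}\Big(\frac\lambda{\lambda_*}\Big)^{3/2},\tag{10}$$
with equality only at $p=q=\sqrt{2\lambda/(3\beta_t)}$. Let $L_t$ be this length for $\lambda=\lambda_*$. The constant $3/2$ comes from the identity
$$\frac{4\lambda_*}{v_tL_t}=\frac32\,\kappa\,\frac{\rho(t/n)}{\rho_*}.\tag{11}$$

Let $g=\lceil L/\ell\rceil\asymp\kappa^{-2}$. A *grid triple* lies in a segment, has coordinates divisible by $g$, and has $cL\le p,q\le CL$. There are $n^{1/3}\ell^{O(1)}$ grid triples. Rounding $s$ up and $t,u$ down maps each triple considered above to a grid triple $\alpha$ inside it.

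Let $O_\alpha$ be the largest value of $|W_k-W_{k'}|$, where $k'$ is a coordinate of $\alpha$ and $|k-k'|\le g$. Rounding changes $\mathrm EG$ by $O(Lg/n)$ and $p/(p+q)$ by $O(1/\ell)$. So, on $\mathcal E$,
$$|G-G_\alpha|\le C/\kappa+2O_\alpha\le C\sqrt\ell/\kappa .\tag{12}$$
The outer bound also holds for $\tilde G$.

### B.2 Proof of (a)

Cut each segment into *blocks* $b$ of length $\asymp n^{5/6}$. Let $H_b$ be the maximum of $G$ over the triples in $b$. These variables are independent. Put $\Lambda(\lambda)=\sum_b\mathrm P(\tilde H_b>\lambda)$, and let $\rho_b$ and $I_b$ be the values of $\rho(t/n)$ and $I_t$ at some $t\in b$.

Uniformly in $b$ and in $0.9\le\lambda/\lambda_*\le1.1$,
$$\log\mathrm P(\tilde H_b>\lambda)=\ell/6-I_b(\lambda)+O(\sqrt\ell).\tag{13}$$
The upper bound follows from (10), (12) and a union bound. For the lower bound, use $cn^{5/6}/L$ disjoint triples with the optimal lengths, whose statistics are independent.

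Since $\rho$ is Lipschitz on each segment, a fraction at least $c/\ell$ of the blocks have $\rho_b\le\rho_*+1/\ell$. Hence
$$\log\Lambda(\lambda)=\tfrac\ell3\{1-(\lambda/\lambda_*)^{3/2}\}+O(\sqrt\ell).$$
This gives the bounds on $\Lambda(\lambda_\pm)$ when $C_1$ is large.

Let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality implies that $\lambda\mapsto\Phi^{-1}(\mathrm P(Y\le\lambda))$ is concave whenever $Y$ is a convex function of a Gaussian vector. Call this function $z_b$ for $Y=\tilde H_b$. By (13),
$$\ell^{-1/2}z_b(x\lambda_*)-\Big(\frac{2\rho_b}{3\rho_*}x^{3/2}-\frac13\Big)^{1/2}\to0$$
uniformly in $b$ and $x\in[0.9,1.1]$. By concavity, the difference of the derivatives also tends to zero, uniformly near $x=1$. For $\lambda\sim\lambda_*$, the hazard rate of $\tilde H_b$ is therefore
$$(1+o(1))\,z_bz_b'=(1+o(1))\,\kappa\rho_b/\rho_* .$$

By (13), the blocks with $\rho_b>\rho_*+\ell^{-1/4}$ contribute $o(\Lambda)$. Thus $-\Lambda'\sim\kappa\Lambda$, uniformly on any range $\lambda=\lambda_*(1+O(\ell^{-1/2}))$. Finally, $|H_b-\tilde H_b|\le C\ell=o(1/\kappa)$ on $\mathcal E$. This gives the assertions on $\mathrm P(H_b>\lambda)$.

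### B.3 False drops

Call a triple *high* if it lies in a segment and $G\ge\lambda_-$. By a union bound for $\chi^2(2)$ variables, whp every grid triple satisfies
$$\frac{(\tilde W_t-\tilde W_s)^2}{\operatorname{Var}(\tilde W_t-\tilde W_s)}+\frac{(\tilde W_u-\tilde W_t)^2}{\operatorname{Var}(\tilde W_u-\tilde W_t)}\le\frac{2\ell}3+\sqrt\ell .$$
On $\mathcal E$, rounding and the two-sample decomposition of a sum of squares then give, for every high triple,
$$\frac{(p+q)(G-\mathrm EG)^2}{2v_tpq}+\frac{(W_u-W_s)^2}{2v_t(p+q)}\le\Big(\frac13+o(1)\Big)\ell .$$
By (10), the first term is at least $I_t(G)-o(1)\ge(1/3-o(1))\ell$. So all these inequalities are asymptotic equalities. Uniformly over high triples,
$$p\sim q\sim L_t,\qquad\rho(t/n)\to\rho_*,\qquad G\sim\lambda_*,\qquad\bar X_{(s,u]}=\eta_t+o(\kappa).\tag{14}$$

On $\mathcal E$, the rounding $\alpha$ of a high triple satisfies $\tilde G_\alpha\ge\lambda_--C\sqrt\ell/\kappa$. For each $\alpha$ this has probability at most $n^{-1/3+o(1)}$, and these events are independent for disjoint triples. There are $n^{1/6+o(1)}$ grid triples within $2L\ell$ of an end of a block, and $n^{1/2+o(1)}$ pairs in a common block. Hence, whp, no high triple comes within $L\ell$ of an end of a block, and no block contains two disjoint high triples.

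Let $\lambda\in[\lambda_-,\lambda_+]$. By (G3), each false drop lies in a block with $H_b>\lambda$, and distinct false drops lie in distinct blocks. Conversely, if $H_b>\lambda$, then (G1) gives a drop that meets a high triple of $b$. By Lemma 5(a), this drop lies in $b$. Thus $F_\lambda=\#\{b:H_b>\lambda\}$.

Let a false drop have top $(s,t]$ and bottom $(t',u]$. Both $(s,t,u)$ and $(s,t',u)$ are high. By (14), the top and bottom have length $\sim L_t$, and $t'-t=o(L)$. The value of the top is
$$\bar X_{(s,u]}+(G-\lambda)/p=\eta_t+o(\kappa),$$
and the value of the bottom is also $\eta_t+o(\kappa)$. By (8), (11) and (14), the drop contributes $(3/2+o(1))\kappa$ to $R'$.

### B.4 True drops

Put $\Omega=\sqrt L\log\ell$. By Kolmogorov's inequality, whp all noise sums within distance $L\log\ell$ of $k_1,\dots,k_m$ are bounded by $\Omega$. We work on this event and on $\mathcal E$.

Let $\lambda_-\le\lambda\le\epsilon_0n$ with $\epsilon_0$ small. The noise sums within $C\sqrt{n\lambda}$ of $k_j$ are $o(\lambda)$. This follows from the bound $\Omega$ if $C\sqrt{n\lambda}\le L\log\ell$, and from $\mathcal E$ otherwise.

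If $p$ is a large constant multiple of $\lambda$, then $G(k_j-p,k_j,k_j+p)>\lambda$. By (G1) and Lemma 5(a), some drop lies within $C\sqrt{n\lambda}$ of $k_j$. It is not false, by (G3), because triples in a segment have $\mathrm EG<0$. Thus there are exactly $m$ true drops, one at each $k_j$.

Let $(s,t]$ be the top of the drop at $k_j$, with value $y$. Lemma 5(b) and $y\le\bar X_{(s,t]}$ bound $y$ from above, and (9) with $d=\lceil\sqrt{n\lambda}\rceil$ bounds it from below. We obtain
$$|y-f(\tau_j)|\le C\sqrt{\lambda/n}.\tag{15}$$

Now let $\lambda\le\lambda_+$, and take $d=\lceil\sqrt{n\Omega}\rceil=o(L)$. Inequality (9) and $r_{s+d}\ge0$ give $|y-\eta_s|\le Cd/n=o(\kappa)$.

For $k$ in the drop, $\Sigma_k:=\sum_{s<i\le k}(X_i-y)\le r_k\le\lambda$, and $\Sigma_t=\lambda$. If $t<k_j$, then $\eta_i-y\ge c\kappa$ on $(t,k_j]$, because $t-s\ge cL$. If $t>k_j$, then $\eta_i-y\le-c$ on $(k_j,t]$. In every case,
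$$0\ge\Sigma_{k_j}-\lambda\ge c\kappa|t-k_j|-\Omega .$$
Hence $t=k_j+o(L)$ and $\Sigma_{k_j}=\lambda_*+O(\Omega)$.

Let $\beta=f'(\tau_j-)/n$. Linearizing $f$ gives
$$\Sigma_{k_j}=\frac{(f(\tau_j)-y)^2-(\eta_s-y)^2}{2\beta}+O(\Omega),$$
where $(\eta_s-y)^2/\beta=O(\Omega)$ and $y<f(\tau_j)$. Since $\Omega/L=o(n^{-1/3})$, we conclude that
$$y=y_*+o(n^{-1/3}),\qquad s=s_*+o(L),\qquad t=k_j+o(L),\tag{16}$$
where $y_*=f(\tau_j)-\sqrt{2\beta\lambda_*}$ and $s_*=k_j-\lfloor\sqrt{2\lambda_*/\beta}\rfloor$.

The top thus has length $\sim\sqrt3L_{k_j}$. By (8) and (11), it contributes $(3/2+o(1))\kappa\rho(\tau_j-)/(2\sqrt3\rho_*)$ to $R'$. The bottom contributes the same with $\rho(\tau_j+)$. Summing over all drops gives (5). ∎

## C Proof of Lemma 2

By Appendix B, whp distinct drops are never adjacent for $\lambda\in[\lambda_-,\lambda_+]$, and the true drops persist. A merger of the adjacent top and bottom of one false drop leaves $K_\lambda-D_\lambda$ unchanged. It therefore suffices to show that whp no ordinary piece is absorbed in $(\lambda^\flat,\lambda_+]$, where $\lambda^\flat=\lambda_\circ-M/\kappa$.

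### C.1 Ties

Let $U$ be a set of consecutive positions. Call $a$ a *lower tie* on $U$ if $S_k-ak$ has at least two minimizers in $U$, and an *upper tie* if it has at least two maximizers. These are the slopes of the convex minorant and of the concave majorant of $S$ on $U$.

Choose $c_0>0$ so that $c_0L\le\min_tL_t/5$ and, on $\mathcal E$, tops and bottoms are longer than $2c_0L$ for $\lambda_-\le\lambda\le n$. The *window* at $k$ consists of the positions within $c_0L$ of $k$. On $\mathcal E$, for these $\lambda$, we have the following.

- **(T)** The value $a$ of an ascending (descending) piece is a lower (upper) tie on any $U$ of length at most $2c_0L$ that contains both endpoints of the piece.

Indeed, to the right of an ascending piece, the fit is at least $a$ through the whole of the next top, or up to $n$. To its left, the fit is at most $a$ through the whole of the previous bottom, or down to $1$. Also, $r_k\ge0$, with equality at the endpoints of the piece. The descending case uses $r_k\le\lambda$ in the same way.

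Let $a_1,a_2,\dots$ list the atoms, if any, of the sample means of all sizes from the family. This list does not depend on the parameter. A sequence of intervals $J$ is *clear* if each $a_i$ belongs to only finitely many of them.

**Lemma 6.** *Let the $X_i$ be independent members of the family, and let their means and a level $y$ lie in a fixed compact set of means. Let $J$ be an interval and $N\to\infty$.*

*(a) Suppose that $U$ has length at most $N$ and $|\mathrm EX_i-y|\le BN^{-1/2}$ on $U$. The expected number of ties in $J$ is at most*
$$C_B\min\{\log N,\ 1+\log_+(|J|\sqrt N)\}.$$
*It tends to zero if $J$ is clear and $|J|\sqrt N\to0$.*

*(b) Let $J\ni y$ be clear, with $|J|\sqrt N\to0$. Let $U\ni k_0$ have any length. Suppose that, on $U$,*
$$|\mathrm EX_i-y|\le CN^{-1/2}(1+|i-k_0|/N),\qquad(\mathrm EX_i-y)\operatorname{sgn}(i-k_0)\ge cN^{-1/2}\ \text{ if }|i-k_0|\ge N .$$
*Then whp $J$ contains no lower tie on $U$. If the last condition holds with $y-\mathrm EX_i$ instead, the same is true of upper ties.*

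*Proof.* (a) First let all means equal $y$. By Theorem 1 of Abramson and Pitman (2011), which allows atoms, the set of slopes of the concave majorant is distributed as the set of averages of $X$ over the cycles of an independent uniform permutation. The same holds for the convex minorant.

The expected number of cycles of length $j$ is at most $1/j$. That of ordered pairs of distinct cycles of lengths $j,j'$ is at most $1/(jj')$. So the number of ties of either kind in $J$ has second moment at most $\nu+\nu^2$, where
$$\nu=\sum_{j\le N}\frac{\mathrm P(\bar X_{(0,j]}\in J)}j,\qquad\mathrm P(\bar X_{(0,j]}\in J)\le\min\{1,\ C|J|\sqrt j+C/\sqrt j\}$$
by the Berry–Esseen theorem. Thus $\nu$ satisfies the stated bound.

If $J$ is clear and $|J|\to0$, each fixed term of $\nu$ tends to zero, because the laws involved are dominated by one finite measure with the same atoms. The terms with $j>j_0$ sum to at most $C|J|\sqrt N+C/\sqrt{j_0}$. Hence $\nu\to0$ under the last hypothesis of (a).

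For general means, let $\theta$ be the natural parameter of $y$. The likelihood ratio with respect to the i.i.d. law has second moment
$$\exp\sum_i\{\psi(2\theta_i-\theta)-2\psi(\theta_i)+\psi(\theta)\}\le C_B .$$
The Cauchy–Schwarz inequality completes the proof of (a).

(b) For a large constant $A$, any $a\in J$ and $|k-k_0|\ge AN$, the mean of $S_k-S_{k_0}-a(k-k_0)$ is at least $cN^{-1/2}|k-k_0|/2$. By the Hájek–Rényi inequality, with probability at least $1-C/A$, all minimizers for all $a\in J$ lie within $AN$ of $k_0$. Apply (a) to that part of $U$, and then let $A\to\infty$. ∎

### C.2 True drops

By (16), a piece absorbed by the top at $k_j$ has its value in a deterministic interval $J\ni y_*$ of length $o(n^{-1/3})$. These intervals are clear, since they converge to $f(\tau_j)$ without containing it. The piece is either ascending and within $o(L)$ of $s_*$, or descending and within $o(L)$ of $k_j$.

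In the first case, (T) gives a lower tie on the window at $s_*$. Lemma 6(b) with $N=\lceil n^{2/3}\rceil$ excludes this whp.

In the second case, there is an upper tie on the window at $k_j$. Consider $S_k-S_{k_j}-a(k-k_j)$, uniformly in $a\in J$. Its maximum over the right half of the window is $O_P(1)$, since the drift there is at most $-c$. Its maximum over the left half tends to infinity in probability, since the drift there is $O(\kappa)$. So whp the tie is an upper tie on the left half, where $c\kappa\le\eta_i-y_*\le C\kappa$. Lemma 6(b) with $N=g$ excludes this whp.

### C.3 False drops

Here we must exclude ties conditionally on a rare event.

*Step 1: reduction to grid triples.* Let $\delta_n\to0$ slowly. For a grid triple $\alpha=(s,t,u)$, put $J_\alpha=[\eta_t-\delta_n\kappa,\eta_t+\delta_n\kappa]$. Let $\mathcal B_\alpha$ be the event that $J_\alpha$ contains a lower tie on the window at $s$ or $u$, or an upper tie on the window at $t$.

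Let $\mathcal A$ consist of the grid triples such that:

- $|p/L_t-1|\le\delta_n$ and $|q/L_t-1|\le\delta_n$;
- the three windows lie in one block;
- $J_\alpha$ contains no $a_i$ with $i\le\ell$.

The last condition removes only $\ell^{O(1)}$ grid triples, since $f'\ge c$. Hence, by Section B.3, whp the rounding of every high triple belongs to $\mathcal A$.

Suppose that a false drop $(s,u]$ of $\hat\eta_{\lambda^\flat}$, with top $(s,t]$, absorbs an ordinary piece by $\lambda_+$. Consider the first such piece, adjacent to the top or the bottom. Its value lies between those of the bottom and the top at $\lambda^\flat$, so it is $\eta_t+o(\kappa)$.

If the piece is descending, it lies within $o(L)$ of $t$ by Section B.3. If it is an ascending piece $(s_0,s]$, apply (G2) and Lemma 5(a) at the moment of absorption. They show that $(s_0,t,u)$ is high, so $s-s_0=o(L)$ by (14). The same argument applies at $u$.

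By (T), $\mathcal B_\alpha$ therefore occurs for the rounding $\alpha$ of $(s,t,u)$. Put $x_i=\lambda^\flat-C(i+1)/\kappa$. By (12), the probability of such an absorption is at most
$$o(1)+\sum_{0\le i\le C\sqrt\ell}\ \sum_{\alpha\in\mathcal A}\mathrm P\big(G_\alpha>x_i,\ \kappa O_\alpha\ge i,\ \mathcal B_\alpha\big).\tag{17}$$

*Step 2: the number of exceedances.* For $x=\lambda_*(1+O(\ell^{-1/2}))$, we claim that
$$\sum_{\alpha\in\mathcal A}\mathrm P(G_\alpha>x)\le C\Lambda(x).\tag{18}$$

Take two overlapping grid triples at sup-distance $dg$, so that $d\le C\ell$. The signs of their coefficients differ at $\min(dg,cL)$ or more indices. Their correlation is thus at most $1-cd/\ell$. Both standardized thresholds are of order $\sqrt\ell$. Bounding the tail of the sum of the two standardized variables gives
$$\mathrm P(\tilde G_\alpha>x,\ \tilde G_{\alpha'}>x)\le e^{-cd}\max\{\mathrm P(\tilde G_\alpha>x),\ \mathrm P(\tilde G_{\alpha'}>x)\}.$$

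There are $O(d^2)$ grid triples at distance $dg$ from a given one, and disjoint triples are independent. So the number $N_b$ of grid triples in block $b$ with $\tilde G_\alpha>x$ satisfies
$$\mathrm EN_b^2\le C\,\mathrm EN_b+(\mathrm EN_b)^2,\qquad \mathrm EN_b\le n^{-1/6+o(1)}.$$
Therefore $\mathrm P(\tilde H_b>x)\ge(\mathrm EN_b)^2/\mathrm EN_b^2\ge c\,\mathrm EN_b$. Summing over $b$ proves (18) for $\tilde G$. The coupling and $\Lambda(x-C\ell)\sim\Lambda(x)$ prove it for $G$.

*Step 3: exponential tilting.* For $\alpha\in\mathcal A$, let $\mathrm P_{\alpha,x}$ have density proportional to $e^{\zeta G_\alpha}$ with respect to $\mathrm P$. Choose $\zeta$ so that $G_\alpha$ has mean $x$. Then $\zeta\sim8\lambda_*/(3v_tL_t)\asymp\kappa$.

Under this law, the $X_i$ remain independent members of the family. Their means are raised by $(2+o(1))\beta_tL_t$ on $(s,t]$ and lowered by $(2+o(1))\beta_tL_t$ on $(t,u]$. On the three windows, the difference between the new mean and $\eta_t$ thus has magnitude $\asymp\kappa$. Its sign changes from $-$ to $+$ at $s$ and $u$, and from $+$ to $-$ at $t$.

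Lemma 6(b) with $N=g$, applied to a worst sequence of triples, gives $\mathrm P_{\alpha,x}(\mathcal B_\alpha)\le\epsilon_n\to0$ uniformly. Bernstein's maximal inequality gives $\mathrm P_{\alpha,x}(\kappa O_\alpha\ge i)\le Ce^{-ci^2}$ for $i\le C\sqrt\ell$.

Let $\mathcal B$ be any event determined by the observations in the three windows. Then
$$\mathrm P(\mathcal B\mid G_\alpha>x)=\frac{\mathrm E_{\alpha,x}[e^{-\zeta(G_\alpha-x)};\,G_\alpha>x,\ \mathcal B]}{\mathrm E_{\alpha,x}[e^{-\zeta(G_\alpha-x)};\,G_\alpha>x]}\le C\,\mathrm P_{\alpha,x}(\mathcal B).\tag{19}$$
To see the inequality, note that at least $cL$ terms of $G_\alpha$ lie outside the windows. By the Berry–Esseen theorem, conditionally on the windows, $G_\alpha$ falls in any interval of length $1/\zeta$ with probability at most $C/\sqrt\ell$. So the numerator is at most $C\,\mathrm P_{\alpha,x}(\mathcal B)/\sqrt\ell$. The same theorem shows that the denominator is at least $c/\sqrt\ell$.

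Finally, $\Lambda(x_i)\le C_Me^{Ci}$ by Section B.2. By (18) and (19), the double sum in (17) is at most
$$C_M\sum_{i\ge0}e^{Ci}\min(e^{-ci^2},\epsilon_n)\to0 .\qquad∎$$

## D Proof of Lemma 3

Whp $F_{\lambda_+}=0$. Since $D_\lambda$ is nonincreasing, the first assertion in the list follows from Section B.4.

By (8), (15) and Lemma 5(a), $R'(\lambda)\ge c\sqrt{\lambda/n}$ on $[\lambda_\circ,\epsilon_0n]$. This gives the second assertion. Since $\lambda_+-\lambda_\circ\ge c\lambda_*/\sqrt\ell$, it also gives
$$R(x\lambda_*)-R(\lambda_\circ)\ge c\,\ell^{1/2}x^{3/2}\qquad(\lambda_+\le x\lambda_*\le\epsilon_0n).\tag{20}$$

Cut the segments into cells of length $\asymp n^{2/3}$. Lemma 6(a) applies to each cell with bounded $B$. At most one piece crosses each boundary between cells. By (T), the ascending pieces of $\hat\eta_{\lambda_+}$ inside a cell give lower ties on it. These ties are distinct, since a cell is too short to contain a top or a bottom. The descending pieces likewise give distinct upper ties. Hence $K_{\lambda_+}=O_P(n^{1/3}\ell)$.

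For $\lambda=x\lambda_*\in[\lambda_+,\epsilon_0n]$, the difference $K_{\lambda_+}-K_\lambda$ counts the ordinary pieces absorbed by the true drops. These pieces lie within $C\sqrt{n\lambda}$ of some $k_j$, and hence in $O(\ell^{1/3}x^{1/2})$ cells. By (15), their values lie in $2m$ deterministic intervals of length $C\sqrt{\lambda/n}$. By Lemma 6(a), on the events above, their number is bounded by a variable with mean at most
$$C\ell^{1/3}x^{1/2}\log(\ell x)\le C\ell^{0.4}x .$$

Apply Markov's inequality at $x=2,4,8,\dots$ and at the endpoint, and use monotonicity in between. Whp, $K_{\lambda_+}-K_{x\lambda_*}\le\ell^{0.45}x^{3/2}$ throughout the range. Also, $K_{\lambda_\circ}-K_{\lambda_+}=O_P(1)$ by Lemmas 1 and 2.

Comparison with (20) proves the third assertion for $\lambda\le\epsilon_0n$. For larger $\lambda$, it follows from $R(\lambda)-R(\lambda_\circ)\ge cn$ and $K_{\lambda_\circ}=o_P(n)$. ∎

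## E Proof of Lemma 4

By scaling, we may assume unit variance, and it suffices to treat $\omega=2$. Let $\varepsilon=X-\eta$. For $\lambda\le\lambda_-$, put
$$\Delta K=K_\lambda-K_{\lambda_\circ},\qquad\Delta R=R(\lambda_\circ)-R(\lambda),\qquad k(\lambda)=\mathrm E\Delta K .$$
Both differences are nonnegative and nonincreasing in $\lambda$. Whp $\Delta K\ge F_{\lambda_-}-F_{\lambda_\circ}\ge\Lambda(\lambda_-)/2$, so $e^{\sqrt\ell}\le k(\lambda)\le n$.

The map $X\mapsto\hat\eta_\lambda$ is Lipschitz. Its Jacobian is almost everywhere the orthogonal projection $\Pi_\lambda$ that averages over pieces. The partitions are nested, so $\Pi=\Pi_\lambda-\Pi_{\lambda_\circ}$ is an orthogonal projection of rank $\Delta K$. Stein's identity gives
$$k(\lambda)=\mathrm EQ,\qquad Q=\langle\varepsilon,\hat\eta_\lambda-\hat\eta_{\lambda_\circ}\rangle .$$
In particular, $k$ is continuous. The variables $|Q|$, $\Delta R$, $\|\Pi\varepsilon\|^2$ and $\|\Pi X\|^2$ are at most $C(n+\|\varepsilon\|^2)$, so $\mathcal E^c$ contributes $o(1)$ to their means.

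On $\mathcal E$, every top or bottom $A$ at a parameter value $x\le\lambda_\circ$ satisfies
$$|A|\ge(1+x)^2\ell^{-5}.\tag{21}$$
This is trivial for $x\le\ell^2$, and otherwise follows from Lemma 5(b).

*Step 1: means.* Denote the top and bottom of a drop at $x$ by $A$ and $B$. Differentiation along the path gives
$$Q=\int_\lambda^{\lambda_\circ}\sum_{\text{drops}}(\bar\varepsilon_A-\bar\varepsilon_B)\,dx,\qquad\frac{\Delta R}2=\int_\lambda^{\lambda_\circ}\sum_{\text{drops}}\Big(\frac x{|A|}+\frac x{|B|}\Big)dx .$$
By (21), the true drops, of which there are at most $m$, contribute $O(\ell^6)$ to both integrals on $\mathcal E$. For the false drops, the two integrands are $U_x+Y_x$ and $U_x$, where
$$U_x=\sum_{\text{false}}\Big(\frac x{|A|}+\frac x{|B|}\Big),\qquad Y_x=\sum_{\text{false}}\{(y_A-y_B)+(\bar\eta_B-\bar\eta_A)\}.$$
Both parentheses in $Y_x$ are positive. We claim that $\mathrm E[U_x;\mathcal E]\le C\ell^{10}\,\mathrm E[Y_x;\mathcal E]$.

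For $x\ge n^{1/3}$, this holds drop by drop, because (21) gives
$$\frac{x(|A|+|B|)}{|A||B|}\le\ell^{10}\,\frac{|A|+|B|}n\le C\ell^{10}(\bar\eta_B-\bar\eta_A).$$

For $x\le n^{1/3}$, (21) gives $U_x\le\ell^{10}n(1+x)^{-3}$, since the lengths of the pieces sum to $n$. Place $cn/p$ disjoint triples with $p=q=\lceil(1+x)^2\rceil$ in the middle third of the first segment. By Lemma 5(a), no true drop reaches them.

Each of their statistics $G$ is normal, with variance $p/2$ and mean at least $-C\sqrt p$. So $\mathrm P(G>2\sqrt p,\ \mathcal E)\ge c$. By (G1),
$$\mathrm E[Y_x;\mathcal E]\ge cnp^{-3/2}\ge cn(1+x)^{-3},$$
which proves the claim.

It follows that $k(\lambda)\ge(\tfrac12+c\ell^{-10})\,\mathrm E\Delta R-C\ell^6$. Since $k(\lambda)\ge e^{\sqrt\ell}$,
$$\mathrm E\Delta R\le(2-\ell^{-11})\,k(\lambda).\tag{22}$$

*Step 2: variances.* For a Lipschitz map $\varphi$ of a standard normal vector $\varepsilon$, Theorem 2.2 of Bellec and Zhang (2021) states that
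$$\operatorname{Var}(\operatorname{div}\varphi)\le\mathrm E\operatorname{tr}\{(\nabla\varphi)^2\}+\mathrm E\|(\nabla\varphi)\varepsilon\|^2 .$$
Thus $\operatorname{Var}\Delta K\le k(\lambda)+\mathrm E\|\Pi\varepsilon\|^2$. Since $\nabla\Delta R=2\Pi X$, the Gaussian Poincaré inequality gives $\operatorname{Var}\Delta R\le4\mathrm E\|\Pi X\|^2$.

Call a piece at $\lambda$ *new* if it is not a piece at $\lambda_\circ$. There are at most $2\Delta K$ new pieces, and every other piece has the same type at both parameter values. Note also that
$$\|X-\hat\eta_\lambda\|^2=\|X-\Pi_\lambda X\|^2+\sum_{A\text{ top or bottom}}\lambda^2/|A| .$$
On $\mathcal E$, we therefore have
$$\|\Pi\varepsilon\|^2\le\sum_{A\text{ new}}|A|\bar\varepsilon_A^2\le C\ell\,\Delta K,\qquad\|\Pi X\|^2\le\Delta R+\sum_{A\text{ new top or bottom}}\frac{\lambda^2}{|A|}\le\Delta R+2\ell^5\Delta K .$$
By (22), both variances are at most $C\ell^5k(\lambda)$.

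*Step 3: uniformity.* Choose $O(\ell^{13})$ grid points in $[0,\lambda_-]$, including the endpoints, so that $k$ changes by a factor of at most $1+\ell^{-12}$ between neighbors. By Chebyshev's inequality, with probability at least $1-\ell^{O(1)}e^{-\sqrt\ell}$, both $\Delta K$ and $\Delta R$ are within $\ell^{-12}k$ of their means at every grid point.

Let $\lambda$ lie between neighboring grid points $\lambda''<\lambda'$. Monotonicity and (22) give
$$\mathrm{IC}_2(\lambda)-\mathrm{IC}_2(\lambda_\circ)=2\Delta K-\Delta R\ge2(1-\ell^{-12})k(\lambda')-(2-\ell^{-11}+\ell^{-12})k(\lambda'')>0 .\qquad∎$$
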